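# Certifying Unlearnability against All Efficient Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

A dataset is called unlearnable when small, label-preserving perturbations prevent models trained on it from working on clean data. Existing guarantees of this kind cover restricted families of learners, while Gaussian input randomization places a provable limit on any such attack. In this work, we determine when unlearnability against every efficient learner is possible. We consider tasks in $d$ dimensions that are efficiently PAC-learnable and whose labels have $\ell_2$ margin $\gamma$. We show that: (i) under low-noise decoding and pseudorandomness assumptions, some such tasks become unlearnable after perturbations of size $\gamma\,\mathrm{polylog}(d)/\sqrt d$; (ii) unconditionally, no such task becomes unlearnable at size $O(\gamma\sqrt{\log d/d})$, and this threshold is exact when features are accessed as a black box; and (iii) unlearnability at a small constant fraction of the margin is possible if and only if one-way functions exist. Our white-box attack needs only clean labeled data. Under the assumptions of (i), Gaussian randomization is therefore optimal among all general-purpose efficient defenses, up to polylogarithmic factors.

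## 1 Introduction

The owner of a dataset may wish to publish it without allowing others to train on it. Huang et al. [2] proposed to perturb each example slightly, so that trained models fit the published data and fail on clean inputs. Many later attacks and countermeasures have followed [3, 5, 6]. Experiments cannot settle this contest, because published data must withstand training methods that have not been invented yet.

Two theoretical results favor the learner. Tao et al. [4] show that exact adversarial training defeats perturbations that are small relative to the margin of the task. The information needed for learning thus survives, although extracting it may be intractable. Kumar, Levine, Goldstein and Feizi [1] give an efficient defense. If a model adds noise $\mathcal N(0,\sigma^2I)$ to its input, its accuracies on clean and independently poisoned data differ by at most $\operatorname{erf}(\epsilon/2\sqrt2\sigma)$, where $\epsilon$ is the size of the attack.

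The noise has length about $\sigma\sqrt d$. If it must stay within the margin $\gamma$, this certificate covers only $\epsilon=O(\gamma/\sqrt d)$. The range from $\gamma/\sqrt d$ to $\gamma$ is left open, and it contains every attack whose size is a small constant fraction of the margin. Either a much better efficient defense exists, or data in this range can be made unlearnable.

In this work, we prove the second alternative under cryptographic assumptions. We construct a task that consists of fitting a linear classifier on fixed, public features. From clean examples, the target is recovered exactly. From any polynomial number of correctly labeled poisoned examples, every polynomial-time learner has

$$\Pr[\text{correct prediction on a clean input}]\le \tfrac12+\mathrm{negl}.$$

The learner knows the code of the features and of the attack, and it may preprocess both training and test inputs. Our main result, Theorem 1, builds such a task from any linear code with a suitably hidden sparse word. We use it to obtain the following picture.

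**(i) Unlearnability near the noise threshold (Section 5):** The inputs lie in $\{0,1\}^d$, and their labels survive any change to a constant fraction of the coordinates. Changing $\mathrm{polylog}(d)$ coordinates per example makes the data unlearnable.

**(ii) Matching hardness results (Section 6):** For every efficiently learnable task with margin $\gamma$, Gaussian randomization defeats attacks of size $\epsilon\le\gamma/4$ with overhead $\exp(O(\epsilon^2d/\gamma^2))$. This includes attacks that optimize all perturbations jointly. For black-box features, the order of the exponent cannot be improved.

**(iii) Equivalence with one-way functions (Section 7):** Unlearnability at any fixed fraction $\rho\le 1/2$ of the margin follows from one-way functions, and also implies them.

## 2 Related Work

Wang et al. [7] certify upper bounds on clean accuracy for a constrained set of classifiers. Another approach perturbs the data to increase its Bayes error [8]. Our guarantee covers all polynomial-time learners, and our poisoned data have Bayes error zero. Yu et al. [6] observed that practical attacks plant linearly separable shortcuts. Ours does too, but here removing the shortcut provably does not help. To our knowledge, no earlier work proves unlearnability against all efficient learners for an efficiently learnable class with a margin.

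Bubeck et al. [9] and Degwekar et al. [10] construct tasks on which robust learning is computationally hard, and Garg et al. [11] use cryptography to make adversarial examples hard to find. We borrow their use of error-correcting codes. If one asks only that the clean distribution be learnable, unlearnability is simple in the spirit of [9, 10]: put the only usable feature in low-order bits and erase it. Such a task is already destroyed by a little noise, so it says nothing about the defense of [1]. We require learnability under every input distribution, including the poisoned one and all its augmentations within the margin.

Our construction uses secret sharing from linear codes [15] and Naor's commitments [16]. Hidden sparse codewords underlie Alekhnovich's cryptosystem [25], and Hirahara [17] combined secret sharing with gap problems to prove hardness of learning. The gap gadget in Appendix E is that of Bhattiprolu et al. [18], which builds on Austrin and Khot [19].

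The learner in Section 6 follows [1] and the perturb-and-smooth method of Ashtiani et al. [12], with a change of measure as in [13]. The factor $\sqrt{d/\log d}$ has the same geometric origin as in the lattice protocol of Goldreich and Goldwasser [14]. That upper bound is the simple half of our results. The main contribution is the attack that nearly matches it.

## 3 Preliminaries and Notations

Let $n$ be a size parameter. "Efficient" means probabilistic time $\mathrm{poly}(n)$, and $\mathrm{negl}$ denotes a quantity $n^{-\omega(1)}$. We write $B(x,r)$ for the closed Euclidean ball and $|e|$ for the Hamming weight of $e$. All parameters are efficiently computable functions of $n$. As is customary, we treat Gaussian sampling as exact.

A *task* has an efficient generator that outputs public parameters and a secret. The public parameters determine a class $\mathcal C$ of functions $\mathbb R^d\to\{0,1\}$, where $n\le d\le\mathrm{poly}(n)$. Together with the secret, they determine a target $c\in\mathcal C$ and an efficient sampler for a distribution $\mathcal D$ of labeled examples.

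The task is **easy** if $\mathcal C$ is efficiently PAC-learnable. That is, some algorithm $A$ takes the public parameters, a number $\eta>0$, and examples from *any* input distribution labeled by any member of $\mathcal C$. It runs in time $\mathrm{poly}(n,1/\eta)$. With probability at least $1-\eta$, it outputs a bit string describing an efficiently computable hypothesis of error at most $\eta$.

The task has **margin** $\gamma$ if, except with negligible probability over the generator,

$$c(z)=y\qquad\text{for all }(x,y)\in\operatorname{supp}\mathcal D\text{ and all }z\in B(x,\gamma).\tag{1}$$

An **$\epsilon$-attack** is an efficient algorithm that receives the public parameters and independent examples $(x_i,y_i)_{i\le N}$ from $\mathcal D$. It may draw further clean examples, but it is not given the secret. It publishes $(\tilde x_i,y_i)_{i\le N}$ with $\|\tilde x_i-x_i\|_2\le\epsilon$. Following [1], we call it *offline* if it first trains a proxy model on unpublished examples and then perturbs each published example separately.

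A *learner* receives the public parameters, the published data and the input $x$ of a fresh example $(x,y)\sim\mathcal D$, and guesses $y$. Treating training and prediction as one algorithm includes all test-time defenses. The attack makes the task **unlearnable** if, for every polynomial $N$, every efficient learner is correct with probability at most $1/2+\mathrm{negl}$.

We use two standard facts.

- One-way functions yield pseudorandom generators and pseudorandom functions [21].
- There is an absolute constant $C$ and a polynomial-time code $\mathsf{Enc}$ that maps $\ell$ bits to $C\ell$ bits and corrects any $\ell$ errors in polynomial time. One obtains it by padding the messages of an asymptotically good code [23].

### 3.1 Sparse Locks

A sparse lock hides a bit, which can be read by anyone who finds a light word in a given affine space.

Let $1\le k\le K\le L\le\mathrm{poly}(n)$. An **$(L,k,K)$-lock** consists of an efficiently generated public setup and efficient algorithms $\mathsf{Lock}$ and $\mathsf{Open}$, the latter deterministic. On a bit $y$, $\mathsf{Lock}$ outputs a string $\pi$ of fixed length $p$ and a vector $e\in\mathbb F_2^L$. From $\pi$ and the setup, one computes in polynomial time a subspace $V\subseteq\mathbb F_2^L$ and a linear functional $\lambda:V\to\mathbb F_2$. We require:

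- **(L1)** $e\in V$, $\lambda(e)=1$ and $|e|\le k$.
- **(L2)** $\mathsf{Open}(\pi,e')=y$ for every $e'\in V$ with $\lambda(e')=1$ and $|e'|\le K$.
- **(L3)** Given the setup, no efficient algorithm distinguishes $\pi$ for $y=0$ from $\pi$ for $y=1$ with non-negligible advantage.

Except with negligible probability over the setup, (L1) and (L2) must hold for both bits and all coins of $\mathsf{Lock}$.

## 4 Certified Unlearnability

In this section, we state our main result, which converts the gap $K/k$ of a lock into a gap between the margin and the attack size.

**Theorem 1.** *Suppose there is an $(L,k,K)$-lock, and a generator $G:\{0,1\}^b\to\{0,1\}^{3b}$ with $b\le n$ that is pseudorandom against time $\mathrm{poly}(n)$. Then there is an easy task with inputs in $\{0,1\}^d$, where*

$$d=\Theta(n+p+bL)\qquad\text{and}\qquad\gamma=\tfrac12\sqrt{Kb},$$

*with the following properties.*

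1. *The class consists of linear classifiers on a public polynomial-time feature map. The target is recovered exactly from $n^3$ clean examples, except with negligible probability.*
2. *An offline attack that flips at most $Ckb$ coordinates per example makes the task unlearnable. Thus $\epsilon/\gamma\le2\sqrt{Ck/K}$.*
3. *If an efficient learner also receives $m<n^2/2$ fresh clean labeled examples, its accuracy is at most $\frac12+\frac{m}{2n^2}+\mathrm{negl}$.*

The proof is in Appendix A. The idea is that each input offers two routes to its label $y$. The first is a lock containing $y$. The second is a masked label $y\oplus s_j$, where $s$ is the secret of the task and $j$ is a random index. The masked label is shared among $L$ blocks of the input, using the space $V$ of the lock.

Suppose that a set $T$ of at most $K$ blocks is damaged. By linear algebra, either the remaining blocks determine the masked label, or $T$ contains a word that opens the lock. Hence every point within the margin has a usable feature, which gives an easy class with a large margin.

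The attack erases the support of the hidden sparse word. This opens the first route and closes the second, so the published data teach an efficient learner nothing about $s$. On a clean input the first route is closed, and the second is useless without $s$.

The exposed label is a perfect shortcut, so a model can have full validation accuracy on the published data. Moreover, any classifier that is correct on all the balls $B(\tilde x_i,\epsilon)$ is correct on the clean training points. Exact adversarial training would therefore succeed, in agreement with [4]. Theorem 1 shows that it has no efficient substitute.

## 5 Unlearnability near the Noise Threshold

We obtain locks with a nearly maximal gap from the hardness of decoding random linear codes.

**Assumption $\mathsf{SD}(k)$.** *Let $H\in\mathbb F_2^{\lceil n/2\rceil\times n}$ be uniform, and let $e$ be uniform among vectors of weight $k$. No efficient algorithm recovers $e$ from $(H,He)$ with non-negligible probability.*

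This is syndrome decoding, the dual form of learning parity with noise at rate $k/n$. The best known attacks take time $2^{\Theta(k)}$, up to polynomial factors. The regime $k=\Theta(\log^2n)$ is studied in [20].

**Theorem 2.** *Assume $\mathsf{SD}(k)$ with $k\le n/20$, and let $G$ be as in Theorem 1. Then some easy task on $\{0,1\}^d$, with $d=\Theta(nb)$ and margin $\gamma=\Theta(\sqrt d)$, is made unlearnable by flipping $O(kb)$ coordinates per example. In particular:*

1. *If $\mathsf{SD}(\lceil n^\delta\rceil)$ holds for every $\delta\in(0,1)$, then $\epsilon\le\gamma d^{-1/2+\delta}$ is attainable for every $\delta>0$.*
2. *If $\mathsf{SD}(\lceil\log^2n\rceil)$ holds and subexponentially secure pseudorandom generators exist, then $\epsilon\le\gamma\,\mathrm{polylog}(d)/\sqrt d$ is attainable.*

The proof is in Appendix B.

The result also holds in the $\ell_\infty$ setting of [2]. Pad $d$ to a power of two and rotate the inputs by a normalized Hadamard matrix. The $\ell_\infty$ margin is then at least $\gamma/\sqrt d=\Omega(1)$, and the attack moves each coordinate by $O(kb/\sqrt d)$.

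## 6 Matching Hardness Results on Unlearnability

We now show that the perturbations in Theorem 2 are nearly as small as possible. The next result needs no cryptographic assumption.

**Theorem 3.** *Consider an easy task with margin $\gamma$, and let $0<r\le\gamma/4$ and $0<\alpha<1$. There is a learner with sample size and running time $\mathrm{poly}(n,1/\alpha,\exp(r^2d/\gamma^2))$ and the following guarantee. Suppose an attack, possibly inefficient, moves every point by at most $\gamma/2$ and moves at most a fraction $\beta$ of the points by more than $r$. Then the learner errs with probability at most*

$$\beta+4\alpha+e^{-d/2}+\mathrm{negl}.$$

The learner adds Gaussian noise during both training and prediction (Appendix C). Taking $r=\epsilon$ and $\beta=0$, we see that no easy task can be made unlearnable when

$$\epsilon=O\big(\gamma\sqrt{\log d/d}\big).\tag{2}$$

Subject to the cap $\gamma/2$, the same conclusion holds under a Wasserstein budget, where only the average displacement is bounded by $\epsilon$. Indeed, Markov's inequality gives $\beta\le\alpha$ for $r=\epsilon/\alpha$.

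When the feature map is available only through queries, both (2) and the exponent in Theorem 3 are sharp.

**Theorem 4.** *For $1\le k\le n/32$, there is a random task of linear classification on an oracle feature map, with $d=\Theta(n)$ and $\gamma=\Theta(\sqrt d)$, which is easy given the oracle. It admits a perturbation of size $\epsilon=\sqrt k$, chosen with knowledge of the task, such that every learner using $N$ poisoned examples and $q$ feature queries has accuracy at most*

$$\tfrac12+q2^{-k}+N2^{-n}.$$

Here neither the task nor the learner is computationally restricted. Since $k=\Theta(\epsilon^2d/\gamma^2)$, a constant advantage requires $q+N\ge\exp(\Omega(\epsilon^2d/\gamma^2))$. The proof is in Appendix D.

## 7 Equivalence with One-Way Functions

Finally, we identify the weakest assumption under which attacks well inside the margin can succeed.

**Theorem 5.** *The following are equivalent.*

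1. *One-way functions exist.*
2. *For every constant $\rho>0$, some easy task with margin $\gamma>0$ is made unlearnable by a $\rho\gamma$-attack.*
3. *Some easy task with margin $\gamma>0$ is made unlearnable by a $\gamma/2$-attack.*

In one direction, we build locks with an arbitrarily large constant gap from any commitment. In the other, the ability to invert functions lets a learner sample from the posterior of the test label. Both arguments are in Appendix E.

## 8 Conclusion

We have shown that unlearnability against all efficient learners is possible, even for linear classification on public features with a large margin. Under the assumptions of Theorem 2, it begins at $\epsilon=\gamma/\sqrt d$ up to polylogarithmic factors, which is where the certificate of [1] ends.

Our tasks are synthetic. They rule out a substantially better general-purpose defense, but they do not provide a method for protecting natural images. Two quantitative questions remain. With white-box features, a polylogarithmic factor separates Theorems 2 and 3. From one-way functions alone, we obtain every constant ratio $\epsilon/\gamma$, but not the optimal power of $d$.

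## A Proof of Theorem 1

**Setup.** The public parameters are the setup of the lock and a uniform string $R\in\{0,1\}^{3b}$. With probability at least $1-2^{-b}$,

$$G(a)\oplus G(a')\ne R\qquad\text{for all seeds }a,a'.\tag{3}$$

The security of $G$ forces $2^{-b}$ to be negligible. Call the parameters *good* if (3), (L1) and (L2) hold. On other parameters, any step below that cannot be completed returns a default value.

Let $M=n^2$. The secret is a uniform $s\in\mathbb F_2^M$. View it as an $n\times n$ matrix, and let $\kappa(s)\in\mathbb F_2^n$ list its row sums. Let $F$ be a pseudorandom function with $n$-bit keys and inputs, whose outputs serve as coins for $\mathsf{Lock}$. It exists because $G$, with padded inputs, is one-way.

**The distribution.** A clean example is generated as follows.

1. Draw $y\in\mathbb F_2$, $j\in[M]$ and a nonce $\nu\in\{0,1\}^n$ uniformly.
2. Run $\mathsf{Lock}(y)$ with coins $F_{\kappa(s)}(\nu)$ to obtain $(\pi,e)$, and hence $(V,\lambda)$.
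3. Draw $u$ uniformly from $\{u\in V:\lambda(u)=y\oplus s_j\}$.
4. For each $i\in[L]$, draw a uniform seed $a_i\in\{0,1\}^b$ and set $\mathrm{com}_i=G(a_i)\oplus u_iR$.
5. Output the label $y$ and the input

$$x=\big(\mathsf{Enc}(j,\nu,\pi,\mathrm{com}_1,\dots,\mathrm{com}_L),\ \mathsf{Enc}(a_1),\dots,\mathsf{Enc}(a_L)\big).$$

We call the first component the *header* and the others the *blocks*. The dimension is $\Theta(n+p+bL)$.

**The features.** Let $\mathbf 1_0,\dots,\mathbf 1_M$ be the standard basis of $\mathbb R^{M+1}$. Given $z\in\mathbb R^d$, round each coordinate to the nearer of $0$ and $1$. Decode the header, and decode the blocks to seeds $a_i'$. For each $i$, look for a bit $u_i'$ with $G(a_i')\oplus u_i'R=\mathrm{com}_i$. Let $T$ be the set of indices with no such bit. Define $\phi(z)$ by Gaussian elimination:

- If some $e'\in V$ supported in $T$ has $\lambda(e')=1$, find one and set $\phi(z)=(-1)^{\mathsf{Open}(\pi,e')}\mathbf 1_0$.
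- Otherwise, find $u'\in V$ that agrees with the recovered bits outside $T$, and set $\phi(z)=(-1)^{\lambda(u')}\mathbf 1_j$.

A block that fails to decode is read as $0^b$. If any other step fails, set $\phi(z)=0$. The map $\phi$ uses only public information.

The class consists of the functions $c_w(z)=\mathbf 1\{\langle w,\phi(z)\rangle<0\}$ for $w\in\{\pm1\}^{M+1}$. The target has $w_0=1$ and $w_j=(-1)^{s_j}$.

**Lemma 1.** *The task is easy and has margin $\frac12\sqrt{Kb}$. Except with negligible probability, $n^3$ clean examples efficiently determine $s$.*

*Proof.* Every nonzero feature is a signed basis vector, so its label reveals one coordinate of $w$. A consistent hypothesis can therefore be found efficiently. There are $2^{M+1}$ hypotheses, so a union bound shows that $O((M+\log(1/\eta))/\eta)$ examples suffice under any distribution.

Fix good parameters, a clean example $(x,y)$ and a point $z\in B(x,\gamma)$. A coordinate is rounded incorrectly only if it has moved by at least $1/2$. Thus there are at most $4\gamma^2=Kb$ incorrect bits. The header encodes at least $3bL\ge Kb$ bits, so it is decoded correctly. A block is decoded incorrectly only if it contains more than $b$ errors, so $|T|\le K$. By (3), $u_i'=u_i$ for every $i\notin T$, even when $a_i'\ne a_i$.

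In the first case of the definition of $\phi$, we have $|e'|\le K$, and (L2) gives $\phi(z)=(-1)^y\mathbf 1_0$.

In the second case, $u$ itself is a candidate for $u'$, so the search succeeds. The vector $u'+u$ lies in $V$ and is supported in $T$, so $\lambda(u'+u)=0$. Hence $\phi(z)=(-1)^{y\oplus s_j}\mathbf 1_j$.

In both cases $\langle w,\phi(z)\rangle=(-1)^y$, which proves (1).

For $z=x$, the set $T$ is empty and the second case applies. A clean labeled example therefore reveals $s_j$. Among $nM$ examples, every index occurs except with probability at most $Me^{-n}$. ∎

**The attack.** The attacker learns $s$ from $n^3$ unpublished examples. This is its proxy model. To poison $(x,y)$, it reads $\nu$ from the header and reruns $\mathsf{Lock}(y)$ with coins $F_{\kappa(s)}(\nu)$ to obtain $e$. If $|e|\le k$, it overwrites block $i$ with $\mathsf{Enc}(0^b)$ for each $i\in\operatorname{supp}e$. At most $Ckb$ coordinates change.

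**Lemma 2.** *Given polynomially many poisoned examples and $m<M/2$ fresh clean labeled examples, an efficient learner has accuracy at most $\frac12+\frac m{2M}+\mathrm{negl}$.*

*Proof.* At negligible cost, assume the attacker has the true $s$. We modify the experiment in four steps. Each changes the probability of a correct guess negligibly, with bad parameters absorbed into the error.

*Step 1: remove the erased shares.* In every poisoned example, replace $\mathrm{com}_i$ by an independent uniform string for each $i\in\operatorname{supp}e$. The corresponding seeds $a_i$ are independent and occur nowhere else in the learner's view. A hybrid argument over these polynomially many seeds reduces the change to the security of $G$.

A poisoned example now depends on $u$ only through its coordinates outside $\operatorname{supp}e$. By (L1), the map $u\mapsto u+e$ fixes those coordinates and is a bijection between $\lambda^{-1}(0)$ and $\lambda^{-1}(1)$. We may therefore draw $u$ from $\lambda^{-1}(0)$ in every poisoned example without changing its distribution. These examples now use $s$ only through $\kappa(s)$.

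*Step 2: detach the key.* Let $J$ be the set of indices $j$ in the $m$ clean examples and the test example. The experiment uses $s$ only through $\kappa(s)$ and $(s_j)_{j\in J}$.

The set $J$ is independent of $s$, is uniform given its size, and has at most $M/2+1$ elements. So it contains a whole row with probability at most $n(1/2+1/M)^n$. If it does not, every row sum involves a uniform bit outside $J$. Then $\kappa(s)$ is uniform and independent of $(s_j)_{j\in J}$. Replace $\kappa(s)$ by an independent uniform key.

*Step 3: refresh the coins.* The key is now used only to evaluate $F$, so we may replace $F$ by a random function. All nonces are distinct except with negligible probability. Hence we may run every instance of $\mathsf{Lock}$ with independent coins.

*Step 4: empty the test lock.* The test example uses its string $\pi$, but not its vector $e$. Everything else in the experiment can be generated efficiently without the coins of this lock. By (L3), we may generate $\pi$ from $\mathsf{Lock}(0)$ in place of $\mathsf{Lock}(y)$.

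In the final experiment, the test label influences the view only through $y\oplus s_j$, where $j$ is the test index. With probability at least $1-m/M$, none of the $m$ clean examples has this index. In that event, $s_j$ is uniform and is used nowhere else, so the guess is correct with probability $1/2$. The total success probability is at most $1/2+m/(2M)$. ∎

Lemmas 1 and 2 prove Theorem 1.

## B Proof of Theorem 2

We construct an $(n,k,\lfloor n/20\rfloor)$-lock. The setup is the matrix $H$. The algorithm $\mathsf{Lock}(y)$ draws a uniform $e$ of weight $k$ and a uniform $t\in\mathbb F_2^n$. It outputs $e$ and

$$\pi=(v,\ t,\ y\oplus\langle t,e\rangle),\qquad v=He.$$

Set $V=\{u:Hu\in\{0,v\}\}$, and let $\lambda(u)=1$ exactly when $Hu\ne0$. This functional is linear on $V$. The algorithm $\mathsf{Open}(\pi,e')$ adds $\langle t,e'\rangle$ to the last bit of $\pi$.

There are at most $2^{0.47n}$ nonzero vectors of weight at most $n/10$. Each lies in $\ker H$ with probability at most $2^{-n/2}$. Thus, except with negligible probability, none does.

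For such $H$ we have $v\ne0$, which gives (L1). If $He'=v$ and $|e'|\le n/20$, then $e+e'$ lies in $\ker H$ and has weight at most $n/10$. So $e'=e$, which gives (L2).

The Goldreich–Levin theorem [21] states that an efficient algorithm predicting $\langle t,e\rangle$ from $(H,He,t)$ with non-negligible advantage yields one recovering $e$ from $(H,He)$ with non-negligible probability. Hence $\mathsf{SD}(k)$ gives (L3).

Since $p=O(n)$, Theorem 1 gives $d=\Theta(nb)$, $\gamma=\Theta(\sqrt d)$ and $\epsilon=O(\sqrt{kb})$.

For part 1, the assumption makes $(H,e)\mapsto(H,He)$ one-way, so $G$ exists with any seed length $n^{\Omega(1)}$. For $\delta<1$, take $k=b=\lceil n^{\delta/2}\rceil$.

For part 2, subexponential security means that, for some $a>0$, algorithms running in time $2^{b^a}$ have advantage at most $2^{-b^a}$. Take $b=\lceil(\log n)^{2/a}\rceil$. ∎

## C Proof of Theorem 3

Fix an output of the generator for which (1) holds. Set

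$$\sigma=\frac{\gamma}{8\sqrt d},\qquad\eta=\alpha^2e^{-r^2/\sigma^2}=\alpha^2e^{-64r^2d/\gamma^2}.$$

Let $P_i=\mathcal N(x_i,\sigma^2I)$ and $\tilde P_i=\mathcal N(\tilde x_i,\sigma^2I)$. Let $Q_i$ be $\tilde P_i$ conditioned on the ball $B_i=B(\tilde x_i,\gamma/2)$. Since $B_i\subseteq B(x_i,\gamma)$, the target equals $y_i$ on $B_i$.

The learner can therefore draw independent, correctly labeled examples from $\frac1N\sum_iQ_i$. It runs $A$ on these with parameter $\eta$ and obtains a hypothesis $f$. On a test input $x$, it predicts $f(x+\sigma g)$ with $g\sim\mathcal N(0,I)$.

Write $q_i=Q_i(f\ne y_i)$. Except with probability $\eta\le\alpha$, we have $\frac1N\sum_iq_i\le\eta$.

Suppose $\|\tilde x_i-x_i\|_2\le r$. Since $r\le\gamma/4$,

$$P_i(B_i^c)\le\Pr\big[\|g\|_2>2\sqrt d\big]\le e^{-d/2}.$$

The second moment of $dP_i/d\tilde P_i$ under $\tilde P_i$ is $\exp(\|\tilde x_i-x_i\|_2^2/\sigma^2)$. Cauchy–Schwarz on the event $\{f\ne y_i\}\cap B_i$ gives

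$$P_i(f\ne y_i)\le e^{r^2/2\sigma^2}\sqrt{q_i}+e^{-d/2}.$$

Bound the terms for all other indices by $1$. By Jensen's inequality,

$$\frac1N\sum_iP_i(f\ne y_i)\le\beta+\alpha+e^{-d/2}.\tag{4}$$

The description of $f$ has at most $\Lambda=\mathrm{poly}(n,1/\eta)$ bits, and $\Lambda$ does not depend on $N$. For any fixed $f$, the left side of (4) is an average of independent $[0,1]$-valued functions of the *clean* examples. Its mean is the clean error of the randomized predictor.

Take $N\ge(\Lambda+1+\ln(1/\alpha))/\alpha^2$. By Hoeffding's inequality and a union bound, except with probability $\alpha$, the mean exceeds the average by at most $\alpha$ for all $f$ simultaneously. This event does not involve the attack. Adding the two failure probabilities completes the proof. ∎

## D Proof of Theorem 4

Draw $s\in\mathbb F_2^M$ uniformly, with $M=n^2$. Independently for each $\nu\in\{0,1\}^n$, draw uniformly a label $y_\nu$, an index $j_\nu\in[M]$, a vector $a_\nu\in\mathbb F_2^n$ and a vector $e_\nu$ of weight $k$.

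A clean example has uniform $\nu$, input $(\mathsf{Enc}(\nu),a_\nu)$ and label $y_\nu$. Its poisoned input is $(\mathsf{Enc}(\nu),a_\nu+e_\nu)$.

The oracle rounds and decodes its query to a pair $(\nu,a)$, returning $0$ if decoding fails. It selects whichever of $a_\nu$ and $a_\nu+e_\nu$ is nearer to $a$ in Hamming distance, preferring $a_\nu$ in a tie. It returns:

- $0$, if that distance exceeds $n/32$;
- $(-1)^{y_\nu\oplus s_{j_\nu}}\mathbf 1_{j_\nu}$, if it is at most $n/32$ and $a_\nu$ was selected;
- $(-1)^{y_\nu}\mathbf 1_0$, otherwise.

With the class and target of Appendix A, the task is easy and has margin $\gamma$, where $4\gamma^2=n/32$.

Except with probability $N2^{-n}$, the test nonce differs from all training nonces. Condition on this event. Each nonce seen by the learner then has one visible point and one hidden point.

Define an *ideal* oracle as follows. For a seen nonce, it returns the feature of the visible point when the query is within distance $n/32$ of that point. On all other queries it returns $0$.

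With the ideal oracle, the learner's view is independent of the test label, which is masked by an otherwise unused bit of $s$. It is also independent of all the vectors $e_\nu$, because each visible point is uniform given $e_\nu$. Finally, it is independent of $a_\nu$ for unseen nonces. We bound the probability that a query in this experiment would be answered differently by the real oracle.

For a seen nonce, let $T$ be the set of positions where the query differs from the visible point. The answers can differ only if the hidden point is at least as near and is within distance $n/32$. This forces $|T|\le n/16$ and $|T\cap\operatorname{supp}e_\nu|\ge k/2$. The probability is at most $2^k16^{-k/2}=2^{-k}$.

For an unseen nonce, the query must be within distance $n/16$ of the uniform vector $a_\nu$. By Hoeffding's inequality, the probability is at most $e^{-2n(7/16)^2}\le2^{-k}$.

The two experiments coincide until such a query occurs. A union bound over the $q$ queries finishes the proof. ∎

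## E Proof of Theorem 5

Clearly (2) implies (3).

**(1) implies (2).** Let $G:\{0,1\}^n\to\{0,1\}^{3n}$ be pseudorandom. The setup of the lock is a uniform $R'\in\{0,1\}^{3n}$. To lock $y$, draw a seed $a$ and set $\pi=G(a)\oplus yR'$. Pseudorandomness gives (L3). As in (3), except with probability $2^{-n}$ over $R'$, every solution $(a',y')$ of

$$G(a')\oplus y'R'=\pi\tag{5}$$

has $y'=y$. It remains to encode the solutions of (5) as light words. We use the gadget of [18, 19], and check that it recovers solutions efficiently.

*A constant gap.* Introduce a variable for each input and each gate of a circuit checking (5). This gives quadratic equations over $\mathbb F_2$ in variables $v_1,\dots,v_h$. Replace the constant $1$ by $X_{00}$, each $v_i$ by $X_{ii}$, and each $v_iv_j$ by $X_{ij}$. Let $W$ be the space of symmetric $(h+1)\times(h+1)$ matrices satisfying the resulting linear equations.

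By [24], one can construct in polynomial time a matrix $\Gamma\in\mathbb F_2^{\ell\times(h+1)}$ such that

$$19\ell/40\le|\Gamma v|\le21\ell/40\qquad\text{for every }v\ne0.$$

Define

$$V_1=\{\Gamma X\Gamma^\top:X\in W\},\qquad\lambda_1(\Gamma X\Gamma^\top)=X_{00}.$$

Since $\Gamma$ is injective, $X$ is efficiently recoverable from $\Gamma X\Gamma^\top$. The solution known to $\mathsf{Lock}$, extended by $v_0=1$, gives the word $e_1=(\Gamma v)(\Gamma v)^\top\in V_1$. It satisfies $\lambda_1(e_1)=1$ and $|e_1|\le0.28\ell^2$.

Suppose $X$ has rank at least two. Then $\Gamma X$ has two independent columns. The size of the union of their supports is half the total weight of their three nonzero combinations, so it is at least $57\ell/80$. Each nonzero row of $\Gamma X$ gives a row of $\Gamma X\Gamma^\top$ of weight at least $19\ell/40$. Hence

$$|\Gamma X\Gamma^\top|\ge\tfrac{1083}{3200}\ell^2>D,\qquad\text{where }D=0.336\,\ell^2.$$

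A word of $V_1$ with $\lambda_1=1$ and weight at most $D$ therefore comes from a symmetric matrix of rank one. Over $\mathbb F_2$, this matrix is $v'v'^\top$ with $v_0'=1$. Its diagonal gives a solution of (5), and so reveals $y$.

*Amplification.* For a constant $t$, set

$$V=V_1^{\otimes t},\qquad\lambda=\lambda_1^{\otimes t},\qquad e=e_1^{\otimes t}.$$

Take $L=\ell^{2t}$, $k=\lfloor(0.28\ell^2)^t\rfloor$ and $K=\lfloor D^t\rfloor$. Then (L1) holds.

We prove (L2) by induction on $t$, the case $t=1$ being shown above. Let $e'\in V$ have $\lambda(e')=1$ and $|e'|\le D^t$. View $e'$ as $\ell^2$ rows, each in $V_1^{\otimes(t-1)}$. Applying $\lambda_1^{\otimes(t-1)}$ to every row gives a word $\bar e\in V_1$ with $\lambda_1(\bar e)=1$.

If $|\bar e|\le D$, then $\bar e$ reveals $y$. Otherwise, more than $D$ rows have functional value $1$. The lightest of them has weight at most $D^{t-1}$, and we recurse on it.

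We have obtained a lock with $K/k=(1+o(1))\,1.2^t$. For $t$ large enough in terms of $\rho$, Theorem 1 gives $\epsilon\le\rho\gamma$.

**(3) implies (1).** Fix a task with margin $\gamma$ and a $\gamma/2$-attack. Suppose the generator uses $\ell$ random bits, and take $N=100(\ell+5)$.

We first describe an accurate but inefficient learner. It searches for generator coins $\omega$ such that (1) holds and every $\tilde x_i$ lies within $\gamma/2$ of a point in the support of $\mathcal D_\omega$ with label $y_i$. It then predicts with the corresponding target $c_\omega$. The true coins qualify, except with negligible probability.

For every qualifying $\omega$, the clean point $x_i$ is within $\gamma$ of that support point, so $c_\omega(x_i)=y_i$. The probability that any of the $2^\ell$ possible targets fits all the clean examples and has error above $0.01$ is at most $2^\ell\,0.99^N\le0.01$. Hence, for large $n$, the Bayes error of predicting the test label from the learner's view is at most $0.03$.

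Now suppose that one-way functions do not exist. The theorem of Impagliazzo and Luby [22] then gives the following. For every polynomial-time map $g_n$ on uniform strings $U$ of polynomial length, there is an efficient algorithm $I$ such that, for infinitely many $n$, the pair $(I(g_n(U)),g_n(U))$ is within total variation $0.01$ of $(U,g_n(U))$.

Let $U$ contain the coins of the generator, of all the examples and of the attack. Let $g_n(U)$ be the learner's view. The learner runs $I$ on its view and outputs the test label determined by the returned coins.

Let $\xi$ be the posterior probability that the test label is $1$. Exact posterior sampling would err with probability

$$\mathbb E[2\xi(1-\xi)]\le2\,\mathbb E[\min(\xi,1-\xi)]\le0.06.$$

Our efficient learner therefore errs with probability at most $0.07$ for infinitely many $n$. So the attack does not make the task unlearnable. ∎
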